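# Irreducible classes in (α, k)-anonymous data publishing

Claude

*Autonomous unpublished manuscript*

**Abstract** An optimal k-anonymization never needs a class of more than 2k − 1 tuples. The (α, k)-anonymity model also requires that a sensitive value occurs at most ⌈α|E|⌉ times in a class E, where the ceiling is meant to keep classes small. In this paper, we ask how large a class must be when there are d sensitive values which may occur together in a tuple. For every fixed k ≥ 2, we prove that the worst case over all tables and all α is $d^{(1+o(1))d}$. If each value has its own threshold, the worst case is $2^{\Theta(2^d)}$. We also show that the ceiling is a boundary case. With any smaller additive allowance there is no bound independent of the thresholds, and with any fixed larger allowance the bound is at most $2^{O(d\log d)}$. For a common threshold and at most two sensitive attributes, classes of fewer than 3k tuples suffice.

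**Keywords:** privacy, anonymity, local recoding, class size, Diophantine approximation

## 1 Introduction

Local recoding divides a table into classes and makes the tuples of each class indistinguishable. Large classes lose information, so a publisher wants to know how large they have to be. For k-anonymity, a class of 2k or more tuples can always be split. This fact underlies approximation algorithms such as [10].

Wong, Li, Fu and Wang [13] proposed (α, k)-anonymity, which also limits the share of a sensitive value in each class. They noticed that the limit α|E| can force large classes, and replaced it with ⌈α|E|⌉. They also considered multiple sensitive attributes. It is natural to ask whether the ceiling still keeps classes small when it is applied to several attributes at once.

For example, consider Table 1 with k = 2 and thresholds 1/2, 1/3 and 1/6 for the three conditions. The whole table is an acceptable class, since the counts 4, 3 and 2 equal ⌈7/2⌉, ⌈7/3⌉ and ⌈7/6⌉. However, no smaller class can contain patient 1. A table of the same kind with six conditions has 3,263,443 patients, and its only anonymization is a single class.

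| Patients | HIV | Depression | Addiction |
|---|---|---|---|
| 1 | yes | yes | yes |
| 2, 3, 4 | yes | no | no |
| 5, 6 | no | yes | no |
| 7 | no | no | yes |

**Table 1** A Data Set That Cannot Be Split

Small classes are known to exist when each tuple has one sensitive value. Anatomy [14] constructs them for l-diversity, and fairlets [6] play the same role in fair clustering. Bercea et al. [4] allow an additive violation of one for disjoint groups. Bera et al. [3] treat overlapping groups, with a violation that grows with the overlap. Our question is different: the violation is only the ceiling, the overlap is arbitrary, and the class sizes are free.

The closest result concerns exact balance. A regular multi-hypergraph on d vertices with no proper nonempty regular subhypergraph has bounded degree [1], and Alon and Vu [2] showed that the largest such degree is $d^{(1/2+o(1))d}$. This does not give an upper bound for our problem, where α is an arbitrary real number. Nor does it give our lower bound, which is its square and must hold in the presence of rounding. We use the ill-conditioned matrices of [2] as one ingredient.

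Separate confidence thresholds for different values appear in [12]. Our bounds for this case use a lemma of Lagarias and Ziegler [9], which sharpens work of Hensley [8]. They also use Sylvester's sequence, in the way that Zaks, Perles and Wills [15] used it for lattice simplices. To our knowledge, class sizes under the ceiling have not been studied before.

**Our Contributions:**

- For a common threshold and fixed k ≥ 2, we prove that the largest class that cannot be split has $d^{(1+o(1))d}$ tuples (Section 3). The upper bound holds for every α. The lower bound uses an α slightly above 1/3, depending on d.
- For individual thresholds and fixed k ≥ 2, we prove that the answer is $2^{\Theta(2^d)}$ (Section 4).
- We show that the doubly exponential behavior occurs only at the exact allowance of the ceiling. For a common threshold and at most two sensitive attributes, we give the bound 3k − 1 (Section 5).

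## 2 Problem Definition

There are d sensitive values, numbered 1, …, d. They may belong to different attributes, so a tuple may carry any subset of them. Value i has a threshold $\alpha_i\in(0,1)$. For a set E of tuples, $c_i(E)$ is the number that carry value i. Throughout, k ≥ 2.

**Definition 1 (Admissible Class)** A set E is *admissible* if $|E|\ge k$ and $c_i(E)\le\lceil\alpha_i|E|\rceil$ for all i. The second condition is equivalent to
$$c_i(E)<\alpha_i|E|+1 .$$

This is the refined α-deassociation of [13, Definition 5], applied to each value. An *anonymization* is a partition of a table into admissible classes, each of which is then generalized. Classes are checked separately, as when they are published with class identifiers. Note that a union of admissible classes need not be admissible. For example, with α = 0.1, a class of size two and a class of size four may each contain only one sensitive tuple.

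**Definition 2 (Irreducible Class)** An admissible class is *irreducible* if it cannot be partitioned into two or more admissible classes. Let $N^*(d,k)$ be the supremum of the sizes of irreducible classes over all choices of thresholds. Let $N(d,k)$ be the supremum when all thresholds have a common value α.

For example, Table 1 is irreducible. Splitting a class never increases distortion, so some optimal anonymization consists of irreducible classes. Conversely, an irreducible table has only one anonymization. Thus $N$ and $N^*$ are the exact counterparts of 2k − 1.

The *type* of a tuple is the set of sensitive values that it carries. We describe a class by its vector x of counts of the $2^d$ types. We write $|x|$ for the sum of the coordinates of a vector, $e_\tau$ for a unit vector, and $c_i(x)=\sum_{\tau\ni i}x_\tau$. A *distribution* is a nonnegative vector with sum 1. If an admissible table has n tuples and count vector $n\mu$, then
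$$c_i(\mu)<\alpha_i+1/n. \tag{1}$$

**Lemma 1 (Few Types)** *Every distribution μ is a convex combination of at most $2^d$ distributions ν, each having at most d + 1 nonzero entries and satisfying $c_i(\nu)=c_i(\mu)$ for all i.*

**Proof:** The distributions with these values of $c_i$ form a polytope of dimension less than $2^d$, defined by nonnegativity and d + 1 equations. Apply Carathéodory's theorem to its vertices. □

## 3 Common Threshold

In this section, we prove the following two theorems. Together they give $N(d,k)=d^{(1+o(1))d}$ for fixed k.

**Theorem 1** *For all d ≥ 1 and k ≥ 2, $N(d,k)<6400\,k^6\,2^d\,d^{\,d+4}$.*

**Theorem 2** *For every fixed k ≥ 2, $N(d,k)\ge d^{(1-o(1))d}$ as $d\to\infty$.*

### 3.1 Splitting a Large Class

The idea is to cover the table with many copies of a few nearly proportional classes. Each copy is then corrected by at most one tuple, which the ceiling permits.

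**Lemma 2 (Packing)** *Let a table have n tuples and count vector $n\mu$, where $\mu=\sum_t\lambda_t\nu_t$ is a convex combination of at most $2^d$ distributions. Let $u_t$ be nonnegative integer vectors with $1\le m_t=|u_t|\le F$ and $\|u_t-m_t\nu_t\|_1\le1/2$. If $n\ge2^{d+2}F^2$, the table can be partitioned into classes of the forms $u_t$ and $u_t\pm e_\tau$.*

**Proof:** Take $p_t=\lfloor\lambda_tn/m_t\rfloor$ copies of $u_t$. Their total number p is at least $n/F-2^d\ge2^{d+1}F$. They exceed the table by the integer vector
$$f=\sum_tp_t(u_t-m_t\nu_t)-\sum_t(\lambda_tn-p_tm_t)\nu_t ,$$
and $\|f\|_1\le p/2+2^dF\le p$.

For any set J of types, $\sum_{\tau\in J}f_\tau$ is at most half the number of copies that contain a type in J, since the other copies contribute nothing positive. By Hall's theorem, we can delete $f_\tau$ entries of every type τ with $f_\tau>0$, using each copy at most once. For every τ with $f_\tau<0$, add $-f_\tau$ entries of type τ, each to a different unchanged copy. There are enough copies because $\|f\|_1\le p$. □

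**Proof of Theorem 1:** Let $\Gamma=d^{d/2}$ and $F=40k^3d^2\Gamma$. Let T be admissible with $n\ge2^{d+2}F^2$ tuples and count vector $n\mu$. We show that T can be split.

Suppose $1-\alpha\le1/(2k)$. Then $\lceil\alpha m\rceil=m$ for $m\le2k-1$, so any partition into classes of sizes between k and 2k − 1 will do.

Suppose $\alpha\le1/(2kd)$. Then at most $d(\alpha n+1)\le\lfloor n/k\rfloor$ tuples carry a sensitive value. We form $\lfloor n/k\rfloor$ classes of size at least k, each with at most one such tuple.

We may therefore assume that $\delta=\min(\alpha,1-\alpha)>1/(2kd)$. Consider the polytope of distributions ν with $c_i(\nu)\le\alpha+1/n$ for all i. By (1), μ is a convex combination of at most $2^d$ of its vertices. We claim that each vertex ν has a nonnegative integer vector u with
$$k+1\le m=|u|\le F,\qquad\|u-m\nu\|_1\le\frac1{4kd}. \tag{2}$$

Let ν have support S, with $|S|=s$. If s = 1, take $u=(k+1)\nu$. Otherwise, there are s − 1 tight forms $c_i$ that, together with the coordinate sum, are linearly independent on $\mathbb R^S$. In particular, $s\le d+1$.

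Because the threshold is common, these forms are all equal at ν. Requiring them to be equal gives s − 2 independent equations with coefficients 0, ±1. The equations define a plane in $\mathbb R^S$ that contains ν. The integer solutions of a full-rank integer system $Ax=0$ form a lattice of determinant at most $\sqrt{\det AA^T}$ (see [5]). By Hadamard's inequality, the lattice in our plane has determinant at most $s^{(s-2)/2}\le\Gamma$.

Put $\eta=1/(8kd(k+1)\sqrt{d+1})$. Minkowski's theorem gives a nonzero lattice point $g=t\nu+f$ with $\|f\|_2\le\eta$ and $\|t\nu\|_2\le\Gamma/\eta$. Then
$$\|g-|g|\nu\|_1\le2\|f\|_1\le\frac1{4kd(k+1)} .$$
Hence $|g|\ne0$. After changing sign if necessary, $|g|\ge1$, and the same inequality shows that the integer vector g is nonnegative. Also $|g|\le\sqrt{d+1}\,\Gamma/\eta+1$. Thus $u=(k+1)g$ satisfies (2).

Since $m/n<1/(4kd)$, we obtain
$$c_i(u)\le\alpha m+\frac mn+\frac1{4kd}<\alpha m+\delta .$$
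Therefore u is admissible. So is $u+e_\tau$, because $\delta\le\alpha$, and so is $u-e_\tau$ when $u_\tau\ge1$, because $\delta\le1-\alpha$. Lemma 2 splits T into admissible classes of size at most $F+1<n$. □

The classes in this proof have at most $d^{(1/2+o(1))d}$ tuples, but the table must be about the square of this size before the leftover tuples can be absorbed. We now show that this loss is real. We construct a table in which every reasonably small class is close to a multiple of one long vector u, while the table itself is far from every multiple.

### 3.2 A System with Few Approximate Solutions

Fix $\varepsilon\in(0,1)$ and let r be sufficiently large. Implied constants may depend on ε.

**Core Matrix:** Alon and Vu [2] proved that there is an invertible $r\times r$ matrix A with entries 0, 1 whose inverse has an entry of absolute value $r^{(1/2+o(1))r}$. Let $y=A^{-1}e_i$ be the column that contains this entry. The ±1 matrix
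$$\begin{pmatrix}1&\mathbf 1^T\\ \mathbf 1&\mathbf 1\mathbf 1^T-2A\end{pmatrix}$$
is invertible and maps $(-|y|,y)$ to $(0,-2e_i)$. Deleting row i + 1 leaves a matrix whose kernel is spanned by $(-|y|,y)$. If λ times this vector is integral and nonzero, then $|\lambda|\ge1$, because $A(\lambda y)=\lambda e_i$.

Delete the columns where the kernel vector is zero, negate those where it is negative, and reorder. We obtain an $r\times D$ matrix Z with entries ±1 and $D\le r+1$. Its kernel is spanned by a positive primitive integer vector u with
$$u_1\ge r^{(1/2-o(1))r}.$$
Every proper subset of the columns of Z is linearly independent. By Cramer's rule, $D\to\infty$.

**Batches of Rows:** Admissibility gives only upper bounds on counts. To obtain lower bounds with few extra values, we arrange the rows in batches that will sum to zero.

Put $g=\lceil r^{1/4}\rceil$ and divide the rows into $\lceil r/g\rceil$ batches of at most g rows. Negate the rows of a batch at random. By Hoeffding's inequality, a given column sum exceeds $2\sqrt{g\ln r}$ in absolute value with probability at most $2/r^2$. We may thus assume that this never happens in any batch. The kernel is unchanged.

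Extend each batch by t new row indices, where t is the least integer that is at least $2\sqrt{g\ln r}$ and has the parity of the batch size. There are now $r'=r+o(r)$ indices, and each extended batch has at most 2g of them.

Let $\mathcal Y$ be the set of vectors in $\mathbb Z^r$ that extend to a vector in $\mathbb Z^{r'}$ with all entries at most 6 and sum zero on each extended batch. All entries of such a vector are at least −12g. Counting compositions of $6r'$ into $r'$ parts gives $|\mathcal Y|\le2^{7r'}\le2^{8r}$.

**Filter:** Let b be the power of 2 with $\varepsilon r\le b<2\varepsilon r$. Let H be the Sylvester–Hadamard matrix of order b, which is symmetric, has entries ±1, and satisfies $H^2=bI$. The next lemma shows that 2b more approximate equations leave only solutions near fractional multiples of u.

**Lemma 3 (Filter)** *There are a positive integer Δ depending only on ε, a positive integer $K=O(r^{1/4})$, and a $b\times D$ matrix R with entries ±1 that have the following property. If integer vectors x, y, y′ satisfy*
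$$Zx\in\mathcal Y,\qquad\|Rx-Hy\|_\infty\le3,\qquad\|y-Hy'\|_\infty\le3, \tag{3}$$
*then $\Delta x=ju+z$ for an integer j and a vector z with $\|z\|_1\le K$.*

**Proof:** Let s be a constant power of 2 with $\sqrt s>490\cdot2^{8/\varepsilon}$. Call x *spread* if at least s of its coordinates have additive order at least s modulo b.

We first use the standard Fourier estimate of Littlewood–Offord theory (cf. [7]). Let x be spread, let J consist of s such coordinates, and let ρ be a uniform ±1 vector. For any a, Fourier inversion and Hölder's inequality give
$$\Pr[\rho\cdot x\equiv a \pmod b]\le\prod_{j\in J}\Big(\frac1b\sum_{\xi=0}^{b-1}\big|\cos(2\pi\xi x_j/b)\big|^s\Big)^{1/s}\le\frac5{\sqrt s}.$$
For the last step, each average is a Riemann sum of $|\cos2\pi t|^s$ on at least s equally spaced points. This function has integral at most $1/\sqrt s$ and total variation 4 on [0, 1].

Condition (3) implies $Rx\equiv f+Hf'\pmod b$ for integer vectors f, f′ with entries in [−3, 3]. This allows at most $49^b$ residues for Rx. Two integer vectors with the same image under Z differ by an integer multiple of u. Hence the vectors x with $Zx\in\mathcal Y$ occupy at most $b\,2^{8r}$ residues modulo b. For a uniformly random R, the probability that some spread x satisfies (3) is therefore at most
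$$b\,2^{8r}\,49^b\,(5/\sqrt s)^b\le\big(490\cdot2^{8/\varepsilon}/\sqrt s\big)^b<1 .$$
Fix R for which no spread x satisfies (3).

Now let x satisfy (3). Since x is not spread, $sx_j\equiv0\pmod b$ outside a set J of fewer than s coordinates. As $s<D$, the columns in J are independent. Choose a row set I such that the square submatrix $Z_{IJ}$ is invertible. Its determinant is at most s! in absolute value. So for $\Delta=s\cdot(s!)!$, the matrix $(\Delta/s)Z_{IJ}^{-1}$ is integral and has bounded entries.

Put $z_J=\Delta Z_{IJ}^{-1}(Zx)_I$ and z = 0 outside J. Then $\|z\|_1=O(g)$. Multiplying the congruence $Z_{IJ}(sx_J)\equiv s(Zx)_I$ by $(\Delta/s)Z_{IJ}^{-1}$ shows that $\Delta x\equiv z\pmod b$. The entries of $Z(\Delta x-z)$ are thus divisible by b and have size $O(g)$, so they are zero. Hence $\Delta x-z$ is an integer multiple of u. □

### 3.3 A Table That Needs a Large Class

**Tuples:** Put
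$$Q=\Big\lfloor\frac{u_1}{10K\Delta}\Big\rfloor,\qquad\theta=Q+\frac1{2\Delta},\qquad w_j=\lfloor\theta u_j\rfloor,\qquad W=|w| .$$
Then $\|Zw\|_\infty\le D$. Let $\bar y$ be a nearest integer vector to $H^{-1}Rw$, and let $\bar y'$ be a nearest integer vector to $H^{-1}\bar y$. Since $\|Rw\|_\infty\le W$ and $H/\sqrt b$ is orthogonal, both have Euclidean norm at most 2W. So $\|\bar y\|_1+\|\bar y'\|_1\le4\sqrt b\,W$.

Let L be least with $2^L\ge4\sqrt b+1$. The table T has $n=3\cdot2^LW$ tuples. Choose sets $C_0\subset C_1\subset\dots\subset C_L\subset T$ with $|C_i|=2^iW$, so that $|C_L|=n/3$.

We call $C_0$ the *core*, and divide it into sets $X_j$ of sizes $w_j$. Inside $C_L\setminus C_0$, choose disjoint sets $Y_i$ and $Y'_i$ whose sizes are the absolute values of $\bar y_i$ and $\bar y'_i$. For $E\subseteq T$, define
$$x_j=|E\cap X_j|,\qquad y_i=\operatorname{sign}(\bar y_i)\,|E\cap Y_i|,\qquad y'_i=\operatorname{sign}(\bar y'_i)\,|E\cap Y'_i| .$$

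**Threshold:** We specify a sensitive value by the set of tuples that carry it. Every such set will have size $n/3+O(r^2)$. With
$$\alpha=\frac13+\frac{r^3}n ,$$
the table T is therefore admissible.

Call an admissible class E *short* if its size m is at most $n/(3r^3)$. Then $\alpha m\le(m+1)/3$, so each value occurs at most $m/3+1$ times in E. In what follows, E is a short class.

**Two Devices:** To *pin* a set P of size $n/3+O(r^2)$, introduce three values, carried by P and by the two halves of its complement. Then
$$m/3-2\le|E\cap P|\le m/3+1 .$$
To *balance* disjoint sets $A,A'\subseteq C_L$ whose sizes differ by $O(r^2)$, choose $B\subseteq T\setminus C_L$ of size $n/3-|A|$, and pin $A\cup B$ and $A'\cup B$. This uses six values, and ensures that $|E\cap A|$ and $|E\cap A'|$ differ by at most 3.

We introduce four families of values.

**(a) Core Values:** Give each tuple of $X_j$ the signs in column j of Z. In the t new rows of each batch, give it further signs so that its signs sum to zero on the extended batch. This is possible by the size and parity of t. Deal the plus signs to the new rows in cyclic order, tuple after tuple.

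The sums over the core of the new rows of a batch then differ by at most 2, and their total is at most gD in absolute value. Let $A_i$ be the set of core tuples with a plus sign in row i. For all $r'$ rows, $|A_i|=W/2+O(r^2)$.

Balance $A_1$ and $C_0\setminus A_1$, and let B be the set used. For each i, introduce one value carried by $A_i\cup B$. Averaging the two lower bounds from pinning gives $|x|/2+|E\cap B|\ge m/3-2$. Also $|E\cap A_i|+|E\cap B|\le m/3+1$. Hence
$$2|E\cap A_i|-|x|\le6 .$$
These $r'$ numbers sum to zero on each extended batch, and the r original ones form Zx. So $Zx\in\mathcal Y$.

**(b) Filter Values:** Each coordinate of $Rx-Hy$ and of $y-Hy'$ has the form $|E\cap A|-|E\cap A'|$ for fixed disjoint sets $A,A'\subseteq C_L$. Evaluating on the whole table shows that $|A|$ and $|A'|$ differ by at most b/2. Balance these 2b pairs. Together with (a), this gives (3).

**(c) Size Values:** Balance $C_i$ and $C_{i+1}\setminus C_i$ for each $i<L$, and pin $C_L$. Then $|E\cap C_{i+1}|\le2|E\cap C_i|+3$, and so
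$$m\le3\cdot2^L(|x|+3). \tag{4}$$

**(d) Label Values:** Choose $h=3^\ell$ with $r^{7/8}\le h<3r^{7/8}$. Label the tuples of T with the points of $\mathbb F_3^\ell$ as evenly as possible. For each of the $3(h-1)/2$ affine hyperplanes, introduce a value carried by the tuples whose labels lie on it.

We claim that $m>h/2$. Suppose not, and let V be the number of tuples of E on a uniformly random hyperplane. Its mean is m/3. Three parallel hyperplanes partition the space, so $m/3-2\le V\le m/3+1$ and $\operatorname{Var}V\le4$.

The membership indicators of two tuples have covariance 2/9 if their labels agree, and $-2/(9(h-1))$ otherwise. Thus
$$\operatorname{Var}V\ge\frac{2m}9\Big(1-\frac{m-1}{h-1}\Big)\ge\frac m9 ,$$
and $m\le36\le\ell$. Any ℓ points lie on a common hyperplane, so $m\le m/3+1$. This contradicts $m\ge2$.

**Proof of Theorem 2:** Let E be short. If $|x|\le K$, then (4) gives $m=O(r^{3/4})$, contrary to (d). So $|x|>K$. By Lemma 3, $\Delta x=ju+z$ with $\|z\|_1\le K$, and summing coordinates shows that $j\ge1$. Therefore $\Delta x_1$ is within K of a positive multiple of $u_1$. In particular, $x_1\ge u_1/(2\Delta)$.

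Suppose T is partitioned into short classes. Their values of $x_1$ sum to $w_1\le(Q+1)u_1$, so there are at most $2\Delta(Q+1)$ classes. Hence $\Delta w_1$ is within
$$2\Delta(Q+1)K\le u_1/5+2\Delta K$$
of a multiple of $u_1$. But $\Delta w_1$ is within Δ of $(\Delta Q+\tfrac12)u_1$. This is a contradiction for large r.

Split T repeatedly until all classes are irreducible. One of them is not short, so its size exceeds
$$\frac n{3r^3}\ge\frac{Qu_1}{r^3}\ge r^{(1-o(1))r}.$$
The four families use $r+12b+o(r)\le(1+24\varepsilon+o(1))r$ values. Given a large d, take $r=\lfloor d/(1+25\varepsilon)\rfloor$ and add values that no tuple carries. Since ε is arbitrary, the theorem follows. □

## 4 Individual Thresholds

In Section 3.1, the common threshold reduced the approximation problem to a plane. With individual thresholds this reduction fails, and the answer is much larger.

**Theorem 3** *For all d ≥ 2 and k ≥ 2,*
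$$2^{2^{d-2}}<N^*(d,k)<2^d\,(14k+7)^{2^{d+3}} .$$

### 4.1 Lower Bound

We generalize Table 1. Sylvester's sequence is given by $a_1=2$ and $a_{i+1}=a_i^2-a_i+1$. It begins 2, 3, 7, 43, 1807, 3263443. Since $a_{i+1}-1\ge(a_i-1)^2$, we have $a_d>2^{2^{d-2}}$. If $k>a_d$, a class of k tuples without sensitive values proves the bound. So assume $k\le a_d$.

Put $q_i=a_i$ for $i<d$, and $q_d=a_d-1=a_1\cdots a_{d-1}$. Then $\sum_i1/q_i=1$. Set $\alpha_i=1/q_i$. For each i, take $q_d/q_i$ tuples that carry only value i. Add one special tuple that carries all d values. The table has $a_d$ tuples and is admissible, because $\lceil(q_d+1)/q_i\rceil=q_d/q_i+1$.

Consider an admissible class containing the special tuple and $m\ge1$ others, of which $x_i$ carry value i. Then
$$x_i+1\le\lceil(m+1)/q_i\rceil=\lfloor m/q_i\rfloor+1 ,$$
so $x_i\le m/q_i$. Both sides sum to m over i, so equality holds for every i. Thus $q_d$ divides m, and the class is the whole table. □

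### 4.2 Upper Bound

We use the following published result, as stated in [11, Lemma 1].

**Lemma 4 (Lagarias and Ziegler [9, Lemma 2.1])** *Let $\lambda\ge1$ and $\delta=(7(\lambda+1))^{-2^{s+1}}$. Suppose $\nu_1,\dots,\nu_s>0$ and $1-\delta<\sum_j\nu_j\le1$. Then there are nonnegative integers $P_j$ with sum $Q>0$ such that $\nu_j>\lambda P_j/(\lambda Q+1)$ for all j, and $\lambda Q+1\le1/\delta$.*

Put $G=(14k+7)^{2^{d+2}}$. Let T be admissible with $n\ge2^dG^2$ tuples and count vector $n\mu$. Write $\mu=\sum_t\lambda_t\nu_t$ as in Lemma 1. Apply Lemma 4 with λ = 2k to the nonzero entries of $\nu_t$, and multiply the resulting integers by k. This gives a nonnegative integer vector $u_t$ with
$$m_t=|u_t|\ge k,\qquad2m_t+1\le G,\qquad u_t\le(m_t+\tfrac12)\nu_t .$$

Take $p_t=\lfloor\lambda_tn/(m_t+\frac12)\rfloor$ copies of $u_t$. By the last inequality, all these copies fit disjointly in T. Moreover,
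$$\sum_tp_t(m_t+1)\ge n+\frac nG-2^dG\ge n .$$
So there are at least as many copies as leftover tuples. Add each leftover tuple to a different copy.

It remains to check admissibility. Let $u=u_t$ and $m=m_t$. By (1),
$$c_i(u)<(m+\tfrac12)\alpha_i+\frac G{2n}.$$
If $c_i(u)\ge1$, then $(m+\frac12)\alpha_i>\frac12$, so $\alpha_i>1/G\ge G/n$. It follows that $c_i(u)<(m+1)\alpha_i$. This also holds when $c_i(u)=0$. Hence u is admissible, with or without one added tuple. All classes have at most $G<n$ tuples, so T is not irreducible. □

## 5 Other Settings

In this section, we consider (1) allowances other than the ceiling and (2) tables with at most two sensitive attributes.

### 5.1 Other Allowances

Replace the condition in Definition 1 by $c_i(E)<\alpha_i|E|+\gamma$, where γ > 0. The ceiling is the case γ = 1.

**Theorem 4** *If γ < 1, irreducible classes can be arbitrarily large as the threshold varies, even for d = 1. If γ > 1, put $\varepsilon=\min(\gamma-1,1)/2$. Then, for arbitrary individual thresholds, every irreducible class has fewer than*
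$$2^{d+2}(k+1)^2\lceil(d+1)/\varepsilon\rceil^{2d+2}$$
*tuples, provided that $\gamma\le2$. For γ > 2, the same bound multiplied by γ holds.*

**Proof:** For γ < 1, take $n\ge k$ tuples of which exactly one is sensitive, and set $\alpha=(1-\gamma)/(n-\frac12)$. A class containing that tuple is admissible exactly when it has all n tuples.

For γ > 1, put $F=(k+1)\lceil(d+1)/\varepsilon\rceil^{d+1}$. Let an admissible table have n tuples, where n is at least the stated bound. Then $n\ge2^{d+2}F^2$ and $\gamma F/n\le1/(4F)\le\varepsilon$.

Apply Lemma 1. For each resulting ν, Dirichlet's box principle gives a positive multiple m of k + 1, with $m\le F$, such that each entry of $m\nu$ is less than $\varepsilon/(d+1)$ from an integer. Rounding gives u with $\|u-m\nu\|_1<\varepsilon$, and hence $|u|=m$. Therefore
$$c_i(u)<\alpha_im+\gamma m/n+\varepsilon\le\alpha_im+\gamma-1 .$$
So u and the nonnegative vectors $u\pm e_\tau$ are admissible. Lemma 2 splits the table. □

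### 5.2 At Most Two Sensitive Attributes

We return to the ceiling and a common threshold α. The attributes may have any number of sensitive values.

**Theorem 5** *If the sensitive values belong to at most two attributes, every irreducible class has at most 3k − 1 tuples. For every even k, there is an irreducible class of 3k − 3 tuples with one attribute and a suitable α.*

**Proof:** Let an admissible class have $n\ge3k$ tuples, and put $C=\lceil\alpha n\rceil$. If C = 1, any split into parts of size at least k works. So assume $C\ge2$.

View each tuple as an edge joining its two values, replacing every absent or non-sensitive value by a new vertex. This bipartite multigraph has maximum degree at most C. By König's theorem, its edges split into C matchings. Exchanges along alternating paths make their sizes differ by at most one.

Let $j=\lfloor C/2\rfloor$. A union of j of the matchings can be chosen with size $\lfloor jn/C\rfloor$, and also with size $\lceil jn/C\rceil$. One of these two sizes, m, lies in the interval
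$$\Big[\frac{(j-1)n}{C-1},\ \frac{jn}{C-1}\Big],$$
because the interval contains $jn/C$ and is longer than 1.

Both m and n − m are at least $\lfloor n/3\rfloor\ge k$. Since $\alpha>(C-1)/n$, we have $\alpha m>j-1$ and $\alpha(n-m)>C-j-1$. The union and its complement have maximum degrees at most j and C − j, so both are admissible.

For the example, take k − 1 values with three tuples each, so that $n=3k-3$ is odd. Set $\alpha=2/(n-\frac12)$. The table is admissible. Any class of $m\ge k$ tuples repeats a value, so it needs $\alpha m>1$, which means $m\ge(n+1)/2$. Two such classes cannot be disjoint. □

## 6 Conclusion

The ceiling in (α, k)-anonymity bounds the necessary class size in terms of k and the number d of sensitive values alone, whatever the thresholds. With a common threshold and at most two sensitive attributes, the bound is below 3k. In general, for fixed k, the worst case is $d^{(1+o(1))d}$ with a common threshold and $2^{\Theta(2^d)}$ with individual thresholds. Any fixed increase in the allowance removes the doubly exponential behavior, and any decrease removes the bound. These are worst-case results, and we have not determined the exact dependence on k for three or more attributes.

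## References

1. N. Alon and K. A. Berman. Regular hypergraphs, Gordon's lemma, Steinitz' lemma and invariant theory. *J. Combin. Theory Ser. A*, 43:91–97, 1986.
2. N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 79:133–160, 1997.
3. S. K. Bera, D. Chakrabarty, N. Flores, and M. Negahbani. Fair algorithms for clustering. In *NeurIPS*, 2019.
4. I. O. Bercea, M. Groß, S. Khuller, A. Kumar, C. Rösner, D. R. Schmidt, and M. Schmidt. On the cost of essentially fair clusterings. arXiv:1811.10319, 2018.
5. E. Bombieri and J. Vaaler. On Siegel's lemma. *Invent. Math.*, 73:11–32, 1983.
6. F. Chierichetti, R. Kumar, S. Lattanzi, and S. Vassilvitskii. Fair clustering through fairlets. In *NIPS*, 2017.
7. G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 8:197–211, 1977.
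8. D. Hensley. Lattice vertex polytopes with interior lattice points. *Pacific J. Math.*, 105:183–191, 1983.
9. J. C. Lagarias and G. M. Ziegler. Bounds for lattice polytopes containing a fixed number of interior points in a sublattice. *Canad. J. Math.*, 43:1022–1035, 1991.
10. A. Meyerson and R. Williams. On the complexity of optimal k-anonymity. In *PODS*, pages 223–228, 2004.
11. O. Pikhurko. Lattice points in lattice polytopes. arXiv:math/0008028, 2000.
12. K. Wang, B. C. M. Fung, and P. S. Yu. Handicapping attacker's confidence: An alternative to k-anonymization. *Knowledge and Information Systems*, 11(3), 2007.
13. R. C.-W. Wong, J. Li, A. W.-C. Fu, and K. Wang. (α, k)-anonymous data publishing. *J. Intell. Inf. Syst.*, 33:209–234, 2009.
14. X. Xiao and Y. Tao. Anatomy: Simple and effective privacy preservation. In *VLDB*, 2006.
15. J. Zaks, M. A. Perles, and J. M. Wills. On lattice polytopes having interior lattice points. *Elem. Math.*, 37:44–46, 1982.
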